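# The optimal cost of leader election on a multiple access channel of known size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ anonymous stations, which know $n$, share a slotted channel that reports silence, success or collision. The *cost* of a leader election protocol is the number of slots until the first success. We prove that the least average cost over all randomized protocols converges, as $n\to\infty$, to a constant $L$ defined by a one-dimensional recursion (numerically, $L\approx2.456$). Interval splitting algorithms approach this limit. Consequently, selecting the station with the smallest of $n$ i.i.d. values of known continuous distribution asymptotically costs no more than electing an arbitrary one. For fixed $n\ge2$, the least probability of having no leader after $k$ slots is of order $2^{-k}$ if $n$ is even and $2^{-k(n+1)/(n-1)}$ if $n$ is odd.

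## 1 Introduction

On a *multiple access channel*, time is divided into slots, and in each slot any station may transmit. All stations then learn whether there was a *silence* (no transmitter), a *success* (exactly one) or a *collision* (at least two). The first station to transmit alone becomes the *leader*.

The classical election algorithms repeatedly split a group of colliding stations, and their costs are known with great precision. This paper asks how fast an arbitrary protocol can be. When the number of stations is large and known, the answer is that nothing beats a well-tuned splitting algorithm on average.

### 1.1 Leader election problem

The $n\ge2$ stations start together, know $n$ and run the same randomized program. All the private random choices of a station can be encoded in one *mark*, uniform on $[0,n]$. Before the first success, the common history is a word $v$ over $\{\mathsf s,\mathsf c\}$, for silence and collision. The action of a station is a function of $v$ and of its mark.

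**Definition 1 (Protocol and cost).** A *protocol* is a family $(A_v)$ of Borel subsets of $\mathbb R_+$ of finite length, indexed by the finite words over $\{\mathsf s,\mathsf c\}$. After the history $v$, the stations with marks in $A_v$ transmit. The *cost* $H$ is the index of the first successful slot. The infimum of $\mathbb E(H)$ over all protocols for $n$ stations is denoted by $L_n$.

No relation between the sets $A_v$ is assumed. A protocol may recall eliminated stations, or mix colliding stations with stations that have never transmitted. Shared randomness only produces mixtures of protocols, so it does not change $L_n$.

### 1.2 Splitting algorithms and tree structure

Suppose that $[0,c]$ contains at least two marks. A *splitting algorithm* on $[0,c]$ is a binary tree of intervals $I_v=[a_v,b_v]$ with root $[0,c]$. Each $I_v$ is cut into a left part $I_{v\mathsf c}$ and a right part $I_{v\mathsf s}$, and $A_v=I_{v\mathsf c}$. The history $v$ occurs exactly when the two smallest marks lie in $I_v$. This is the representation used by Mohamed (2006) when all cuts have the same ratio $p$.

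In the *Poisson model*, the marks form a Poisson process of intensity $1$ on $\mathbb R_+$. An interval of length $t$ contains at least two marks with probability
$$f(t)=1-(1+t)e^{-t}.$$
The least average cost of resolving a collision in $[0,c]$ by splitting, multiplied by the probability of that collision, is therefore
$$u(c)=\inf\sum_v e^{-a_v}f(b_v-a_v),$$
where the infimum is over all trees. Decomposing at the first cut gives
$$u(c)=f(c)+\inf_{0\le z\le c}\big(u(z)+e^{-z}u(c-z)\big).\tag{1}$$

A complete algorithm tries consecutive windows of length $c$ until one is not silent, and splits that window if necessary. The infimum of the average costs of these algorithms is
$$L=\inf_{c>0}\frac{1+u(c)}{1-e^{-c}}.\tag{2}$$
A numerical evaluation gives $L\approx2.456$, with $c\approx1.11$. The proofs only use $L<2.458$, which is established in Lemma 2.

### 1.3 Previous works

**Unknown size.** The fair coin algorithm was analyzed by Prodinger (1993) and by Fill, Mahmoud and Szpankowski (1996). The biased one was studied by Janson and Szpankowski (1997) and by Mohamed (2006). These algorithms have logarithmic cost. Willard (1986) obtained a cost of order $\log\log n$ by first estimating $n$.

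**Known size.** Independent attempts with probability $1/n$ have asymptotic cost $e$. Window algorithms, which go back to Gallager (1978), do better. Their thresholds were optimized by Juang and Wah (1984) and by Cohen, Kam and Conn (1995), and (1) is the Poisson form of this optimization. Qin and Berry (2004) proved the upper bound $2.507$. Shah, Mehta and Yim (2010) obtained the asymptotic cost $2.467$ by tuning the window and then halving.

All these results concern interval algorithms. This restriction matters for small $n$: with three stations, it is useful after a collision to let the remaining stations transmit (Ramaiyan, 2013).

### 1.4 Related optimality results

Optimality results are known when the feedback is richer. Arrow, Pesotchinsky and Sobel (1981) studied the search for the largest value of a sample when the number of positive answers is observed. Anantharam and Varaiya (1986) proved that threshold questions are optimal for that problem. Neely (2021) found the least average time to a first success for $n\in\{1,2,3,4,6\}$ when the channel reports the number of transmitters, and asked what is optimal under weaker feedback. For two stations that receive feedback only when they transmit, optimal protocols are given by Wang (2024).

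To our knowledge, no asymptotically sharp lower bound over all protocols was known for ternary feedback. The difficulty is that a collision does not reveal the number of transmitters. After collisions in overlapping sets, the conditional law of the marks has no simple form.

### 1.5 Overview

Section 2 establishes the properties of $u$ that are needed later. Section 3 contains the main results: every protocol has average cost at least $L$ in the Poisson model (Theorem 1), and
$$\lim_{n\to\infty}L_n=L$$
(Theorem 2). The proof colours the marks at random with two colours. This gives a positive quadratic form that bounds from below the probability of any family of collisions and is exact for a single collision. The form, with a correction derived from $u$, supports an induction over arbitrary protocols. Section 4 shows that the optimal tail of the cost depends on the parity of $n$ (Theorem 3). One elementary inequality is deferred to the Appendix.

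### 1.6 Notations

The Poisson process is denoted by $\Pi$, the number of its points in $A$ by $\mathcal N(A)$, and the length of $A$ by $|A|$. We put
$$g(t)=1-e^{-t/2},\qquad \phi(t)=e^tf(t)=e^t-1-t,\qquad \psi(t)=\phi(t)-t^2/2,$$
and $c_0=2\log2$, so that $g(c_0)=1/2$. Inductions are carried out on the truncated cost
$$H^{[m]}=\min(H,m)+3\cdot\mathbf 1_{\{H>m\}},\qquad m\ge0.$$
Note that $H^{[0]}=3$ and that, for $m\ge1$, Markov's inequality gives
$$\mathbb E(H^{[m]})\le(1+3/m)\,\mathbb E(H).\tag{3}$$

## 2 Average Cost of Splitting Algorithms

### 2.1 Two bounds

Call a random set of marks *doubled* if its law is a mixture of laws of unions $W\cup W'$, where $W$ and $W'$ are i.i.d. and almost surely disjoint. The next lemma is the familiar lower bound for two stations, applied to $W$ and $W'$.

**Lemma 1.** *For a doubled set of marks, every protocol satisfies $\mathbb P(H>k)\ge2^{-k}$. Hence $\mathbb E(H)\ge2$ and $\mathbb E(H^{[m]})\ge2$. A Poisson process with diffuse intensity, conditioned to have at least two points in each of finitely many disjoint sets of finite positive intensity, is doubled.*

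*Proof.* Run the protocol on $W$ alone, treating every success as a collision. Let $p_v$ be the probability of the history $v$ in this run. If $W$ and $W'$ both produce $v$, then $W\cup W'$ produces $v$ without any success. Thus
$$\mathbb P(H>k)\ge\sum_{|v|=k}p_v^2\ge2^{-k}.$$

For $j\ge2$,
$$\frac1{j!}=\int_0^1(1-s)\frac{s^{j-2}}{(j-2)!}\,ds.$$
So, on each conditioned set, the process is a mixture over $s$ of two i.i.d. points together with a Poisson process of $s$ times the original intensity. Give one of the two points to each of $W$ and $W'$, and divide all the Poisson parts by fair coin tosses. ∎

In particular $u\ge2f$. An upper bound comes from the fair coin algorithm, which cuts every interval in half.

**Lemma 2.** *The fair coin algorithm resolves a collision of $j\ge2$ stations at average cost $h_j\le(j+4)/3$. Consequently*
$$e^cu(c)\le\sum_{j\ge2}\frac{j+4}{3}\,\frac{c^j}{j!}=\frac{(c+4)e^c-5c-4}{3},\tag{4}$$
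*and $L<2.458$.*

*Proof.* We have
$$(1-2^{1-j})h_j=1+2^{-j}\sum_{i=2}^{j-1}\binom ji h_i.$$
By induction it suffices to check that $1\le j/6+(4j/3)2^{-j}$. This is an equality for $j=2,3,4$, holds for $j=5$, and is clear for $j\ge6$.

Now take $c=1.1$ and $z=0.47$ in (1), and apply (4) to both parts. This gives $e^cu(c)<1.921$, and therefore $L<(e^{1.1}+1.921)/(e^{1.1}-1)<2.458$. ∎

### 2.2 Regularity of the average cost

For a function $\theta$, write $\hat\theta(t)=e^t\theta(t)$.

**Definition 2.** A function $\theta:[0,c_0]\to\mathbb R_+$ is *admissible* if

- (a) $\theta(t)$ and $\hat\theta(t)/t^2$ are nondecreasing;
- (b) $\theta(t)-\theta(s)\le\int_s^t2e^{-r}\phi(r/2)\,dr$ for $s\le t$;
- (c) $\hat\theta\le\psi/2$.

**Proposition 1.** *The function $\theta=u-2f$ is admissible.*

*Proof.* With $k=g(t)$, we have $f(t)=1-(1-k)^2(1-2\log(1-k))=k^2\gamma(k)$, where
$$\gamma(k)=2-\sum_{j\ge1}\frac{4k^j}{j(j+1)(j+2)}.\tag{5}$$
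The coefficients of this series sum to $1$. Hence $2-k\le\gamma(k)\le2$, the function $\gamma$ is decreasing, and $-\gamma'/\gamma$ is positive and increasing.

Let $k=g(c)$. Describe a tree on $[0,c]$ by a tree of intervals $[\alpha_v,\beta_v]$ with root $[0,1]$, through $g(a_v)=k\alpha_v$ and $g(b_v)=k\beta_v$. Then
$$u(c)=k^2\inf\sum_v(\beta_v-\alpha_v)^2\gamma(k_v),\qquad k_v=\frac{k(\beta_v-\alpha_v)}{1-k\alpha_v}\le k,$$
and the set of trees no longer depends on $c$.

Each $k_v$ is nondecreasing in $k$. Removing the root term, we see that $(u-f)/g^2$ is nonincreasing. The dyadic tree shows that it is at most $2$. So, for $s\le t$,
$$(u-f)(t)-(u-f)(s)\le2\big(g(t)^2-g(s)^2\big).$$
The derivative of $2g^2-f$ is $2e^{-r}\phi(r/2)$, which proves (b).

For $k\le1/2$,
$$k\,\frac{\partial k_v}{\partial k}=\frac{k_v(1-k_v)}{1-k\beta_v}\le\frac{k(1-k)}{1-k}=k.$$
Since $-\gamma'/\gamma$ is increasing, each ratio $\gamma(k_v)/\gamma(k)$ is then nondecreasing. Thus $\theta/f=\hat\theta/\phi$ is nonnegative and nondecreasing on $(0,c_0]$. As $f(t)$ and $\phi(t)/t^2$ are increasing, (a) follows.

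Finally, (4) gives $\hat\theta(t)\le\sum_{j\ge3}(j-2)t^j/(3\cdot j!)$. The ratio of this series to $\psi(t)$ is increasing, because the ratio of their coefficients is. At $c_0$ it is less than $0.311/0.652<1/2$. This proves (c). ∎

## 3 Asymptotic Analysis of the Optimal Cost

We work in the Poisson model until Section 3.4.

### 3.1 Two colours and one quadratic form

Colour the points of $\Pi$ red or blue by fair coin tosses. The red points $X$ and the blue points $X'$ are independent Poisson processes of intensity $1/2$.

**Definition 3 (State).** A *state* is a finite nonempty family $\mathcal C$ of Borel sets of finite length, with a distinguished member $C$ and a *ranking* of $C$. Its *core* is $K=\bigcap_{B\in\mathcal C}B$, of length $\kappa$. A ranking is a length-preserving bijection, up to null sets, from $C$ to $[0,|C|]$ that maps $K$ to $[0,\kappa]$. The state is *small* if all its members have length at most $c_0$.

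The members of $\mathcal C$ stand for the sets in which collisions have occurred, after the silent sets have been removed.

Let $E$ be the event that $X$ meets every member of $\mathcal C$, and let $\tau$ be the least rank of a point of $X\cap C$. Define $E'$ and $\tau'$ in the same way from $X'$. The colouring is *proper* if $E\cap E'$ holds.

The *second point* is the point of $\Pi\cap C$ with the second smallest rank. Let $\mathcal G$ be the event that this point exists and that the colouring is proper, either as it stands or after the colour of the second point is changed. On $\mathcal G$, every member of $\mathcal C$ contains at least two points. Also
$$\{\mathcal N(K)\ge2\}\subset\mathcal G,\tag{6}$$
because the first two points can then be given different colours.

Put $\nu(dt)=\mathbb P(\tau\in dt,\,E)$. Neither $\nu$ nor $\mathcal G$ depends on how the core is ranked. For a finite signed measure $\sigma$ on $\mathbb R_+$, let
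$$Q(\sigma)=2\iint e^{-|s-t|/2}\sigma(ds)\sigma(dt)=\frac12\int_0^\infty e^{-t}\Big(2\int_0^te^{s/2}\sigma(ds)\Big)^2dt.\tag{7}$$
The second expression shows that the quadratic form $Q$ is nonnegative. For the state $\{C\}$, we have $\mathcal G=\{\mathcal N(C)\ge2\}$ and $Q(\nu)=f(|C|)$.

**Lemma 3.** *For every state, $\mathbb P(\mathcal G)\ge Q(\nu)$.*

*Proof.* Changing the colour of the second point preserves the law of the coloured process. The two colourings are both proper exactly when the colouring is proper after this point is deleted.

Let $r_1<r_2$ be the two smallest ranks in $\Pi\cap C$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1),
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb E\,F(z,\Pi)\,dz,$$
for the coloured process. It shows that both colourings are proper with probability $\mathbb E(r_2-r_1;\,E\cap E')$. Therefore
$$\mathbb P(\mathcal G)=\mathbb E\big(2-(r_2-r_1);\,E\cap E'\big).$$

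Condition on $\tau$ and $\tau'$, say with $\tau<\tau'$. For $\tau<t<\tau'$, we have $r_2>t$ if and only if no red point has its rank in $(\tau,t)$. This event has probability $e^{-(t-\tau)/2}$, and conditioning on it can only lower the probability of $E$. Integrating over $t$ gives
$$\mathbb E(r_2-r_1;\,E\cap E')\le\mathbb E\big(2(1-e^{-|\tau-\tau'|/2});\,E\cap E'\big).$$
Hence $\mathbb P(\mathcal G)\ge2\,\mathbb E(e^{-|\tau-\tau'|/2};\,E\cap E')=Q(\nu)$. ∎

### 3.2 The effect of one slot

A transmitting set will be described by three lengths: it covers a length $x$ of the core, misses a length $y$ of the core, and has length $d$ outside the core. For $x,y,d\ge0$, put
$$\kappa=x+y,\quad\delta=g(d),\quad I=x-y+2\delta y,\quad S=(1-\delta)\big(x(e^y-1)+2\delta\phi(y)\big).$$
Let $\ell(t)=t$ on $[0,x]$ and $\ell(t)=x+(2\delta-1)(t-x)$ on $[x,\kappa]$, so that $\ell(\kappa)=I$. Integrating by parts and using $\phi(\kappa)=e^y\phi(x)+x(e^y-1)+\phi(y)$, we get
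$$\frac12\int_0^\kappa e^{\kappa-t}\ell(t)^2dt+\frac{I^2}2=\int_0^\kappa e^{\kappa-t}\ell(t)\ell'(t)\,dt=\phi(\kappa)-2S.\tag{8}$$

The following inequality is proved in the Appendix.

**Lemma 4.** *Let $\theta$ be admissible, let $0<\kappa\le c_0$, and let $h$ be a real number with $h\le\delta(c_0-\kappa)/2$. Define*
$$\Phi=\phi(\kappa)-(2-\delta)S+2h(I+h)+e^\kappa\theta(x)\mathbf 1_{\{x+d\le c_0\}}+(1-\delta)^2\hat\theta(y),$$
$$\Psi(z)=\phi(\kappa)-2z(e^{\kappa-z}-1)+e^\kappa\theta(z)+\hat\theta(\kappa-z).$$
*Then*
$$\Phi\ge\min\Big(\frac{\psi(\kappa)}2,\ \inf_{0\le z\le\kappa}\Psi(z)\Big).$$

For $\theta=u-2f$, equation (1) reads $\inf\Psi=\hat\theta(\kappa)$. By property (c), Lemma 4 then gives
$$\Phi\ge\hat\theta(\kappa).\tag{9}$$

**Proposition 2.** *Let $\theta=u-2f$. For every state, every protocol and every $m\ge0$,*
$$\mathbb E(H^{[m]};\,\mathcal G)\ge2Q(\nu)+\theta(\kappa)\,\mathbf 1_{\{\text{the state is small}\}}.$$

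*Proof.* We use induction on $m$. For $m=0$, Lemma 3 and (6) give $3\,\mathbb P(\mathcal G)\ge2Q(\nu)+f(\kappa)$, and $\theta\le f$ on $[0,c_0]$ by (c).

Let $m\ge1$ and let $A$ be the first set of the protocol. Put
$$D=A\setminus K,\qquad x=|K\cap A|,\qquad y=|K\setminus A|,\qquad d=|D|.$$
Rank $K\cap A$ before $K\setminus A$. Write $\nu=\nu_{\mathsf c}+\nu_{\mathsf s}$, according as $X$ meets $A$ or not. We consider four events contained in $\mathcal G$, on each of which the first slot is not a success.

1. The event $\mathcal G_{\mathsf c}$ associated with the state $\mathcal C\cup\{A\}$, with the same ranking. This state has measure $\nu_{\mathsf c}$ and a core of length $x$.

2. The event $\{\mathcal N(A)=0\}\cap\mathcal G_{\mathsf s}$, where $\mathcal G_{\mathsf s}$ is associated with the state $\{B\setminus A:B\in\mathcal C\}$. The ranking of $C\setminus A$ is obtained by closing the gaps, and the core has length $y$. Closing gaps decreases distances, so the measure $\tilde\nu$ of this state satisfies $e^{-|A|}Q(\tilde\nu)\ge Q(\nu_{\mathsf s})$. After a silence, $A$ may be removed from all later sets of the protocol. The remaining cost and $\mathcal G_{\mathsf s}$ are then independent of $\mathcal N(A)$.

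3. The event $\mathcal E_1$ that $\mathcal N(K\cap A)=1$, $\mathcal N(K\setminus A)\ge1$, $\mathcal N(D)\ge1$, and all points in $A$ have the same colour. Its probability is $e^{-\kappa}x(e^y-1)\delta(1-\delta)$.

4. The event $\mathcal E_2$ that $\mathcal N(K\cap A)=0$, $\mathcal N(K\setminus A)\ge2$, $\mathcal N(D)\ge2$, and all points in $A$ have the same colour. Its probability is $e^{-\kappa}\phi(y)(f(d)-\delta^2)$. By (5), this is at least $e^{-\kappa}\phi(y)\delta^2(1-\delta)$.

The last two events lie in $\mathcal G$ by (6). On both of them the second point is outside $A$, so $A$ remains monochromatic when the colour of that point is changed. They are therefore disjoint from $\mathcal G_{\mathsf c}$, and all four events are disjoint.

On $\mathcal E_1$, the remaining truncated cost is at least $1$. Given $\mathcal E_2$, the marks form a Poisson process of intensity $0$ on $K\cap A$, $1/2$ on $D$ and $1$ elsewhere, conditioned to have at least two points in each of $K\setminus A$ and $D$. By Lemma 1, the remaining truncated cost has conditional mean at least $2$. These two events thus contribute at least
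$$\mathbb P(\mathcal E_1)+2\,\mathbb P(\mathcal E_2)\ge e^{-\kappa}\delta S.$$

The first slot contributes $\mathbb P(\mathcal G)\ge Q(\nu)$. Apply the induction hypothesis on the first two events, and use the identity
$$2Q(\nu_{\mathsf c})+2Q(\nu_{\mathsf s})=Q(\nu)+Q(\sigma),\qquad\sigma=\nu_{\mathsf c}-\nu_{\mathsf s}.$$
This gives
$$\mathbb E(H^{[m]};\,\mathcal G)\ge2Q(\nu)+Q(\sigma)+e^{-\kappa}\delta S+\Theta,\tag{10}$$
where $\Theta=\theta(x)\mathbf 1_{\{x+d\le c_0\}}+e^{-x-d}\theta(y)$ if the state is small, and $\Theta=0$ otherwise. This settles the cases where the state is not small or $\kappa=0$.

We next bound $Q(\sigma)$, for any state. The density of $\sigma$ is $e^{-s/2}/2$ on $[0,x]$ and $(2\delta-1)e^{-s/2}/2$ on $[x,\kappa]$. So the expression squared in (7) equals $\ell(t)$ for $t\le\kappa$. Its mean on $(\kappa,\infty)$ under the density $e^{\kappa-t}$ is $I+2h$, where
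$$h=\int_{(\kappa,\infty)}e^{\kappa-s/2}\,\sigma(ds).$$
Jensen's inequality and (8) give
$$e^\kappa Q(\sigma)\ge\phi(\kappa)-2S+2h(I+h).\tag{11}$$

Suppose now that the state is small. We have
$$h\le e^{\kappa/2}\nu_{\mathsf c}\big((\kappa,\infty)\big)=\mathbb P\big(E,\ X\cap D\ne\emptyset\ \big|\ X\cap K=\emptyset\big).$$
The process $X$ meets $D$ with probability $\delta$. Condition further on its leftmost point $z$ in $D$. Since $z\notin K$, some member $B$ of $\mathcal C$ does not contain $z$. For $E$ to hold, another red point must lie in $B\setminus K$, and this has probability at most $(c_0-\kappa)/2$. Hence $h\le\delta(c_0-\kappa)/2$.

By (10), (11) and (9),
$$\mathbb E(H^{[m]};\,\mathcal G)\ge2Q(\nu)+e^{-\kappa}\Phi\ge2Q(\nu)+\theta(\kappa).$$
This completes the induction. ∎

### 3.3 The Poisson model

**Theorem 1 (Optimality of splitting).** *In the Poisson model of intensity $1$, every protocol satisfies $\mathbb E(H^{[m]})\ge L$ for all $m\ge0$. The infimum of $\mathbb E(H)$ over all protocols is $L$.*

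*Proof.* We first show that, for every set $C$ of length $c$, every protocol and every $m$,
$$\mathbb E\big(H^{[m]};\,\mathcal N(C)\ge2\big)\ge L(1-e^{-c})-1.\tag{12}$$
If $c\le c_0$, Proposition 2 for the state $\{C\}$ bounds the left side from below by $u(c)$. Then (12) follows from (2).

Let $c>c_0$ and $m\ge1$. For the state $\{C\}$ we have $h=0$. By (10) and (11), the left side of (12) is at least $e^{-c}(2\phi(c)+R)$, where
$$R=\phi(c)-(2-\delta)S=\frac12\int_0^ce^{c-t}\ell(t)^2dt+\frac{I^2}2+\delta S.$$
The last expression does not increase when $x$ and $y$ are multiplied by $c_0/c$ with $\delta$ fixed. Lemma 4, with the admissible function $0$ and $h=0$, therefore gives
$$R\ge\min\Big(\frac{\psi(c_0)}2,\ \phi(c_0)-2\max_{0\le z\le c_0}z(4e^{-z}-1)\Big).$$
The function $z(4e^{-z}-1)$ is concave on $[0,c_0]$. At $z=0.56$ its value is below $0.72$ and its slope lies in $(0,0.006)$, so its maximum is below $0.725$. As $\phi(c_0)>1.613$ and $\psi(c_0)>0.652$, we obtain $R>0.16$. For $m=0$ the same lower bound holds with $R=\phi(c)$.

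Thus (12) follows from
$$(3-L)e^c-2c-2+L+0.16\ge0\qquad(c\ge c_0).$$
Since $L<2.458$, the left side is increasing on $[c_0,\infty)$. Its value at $c_0$ is $10.16-3L-4\log2>0$. This proves (12).

We now use induction on $m$, starting from $H^{[0]}=3>L$. If the first set of the protocol has length $c$, then a silence leaves a Poisson process on its complement. By the induction hypothesis and (12),
$$\mathbb E(H^{[m]})\ge1+e^{-c}L+\big(L(1-e^{-c})-1\big)=L.$$
By (3), $\mathbb E(H)\ge L$. The algorithms of Section 1.2 approach this bound. ∎

### 3.4 de-Poissonization

**Theorem 2 (Asymptotic behavior of the optimal cost).** *For $n$ anonymous stations that know $n$, the least average cost over all protocols satisfies*
$$\lim_{n\to\infty}L_n=L.$$
*The limit is the same if only splitting algorithms are allowed.*

*Proof. Lower bound.* Fix $m\ge1$. The sets $A_v$ with $|v|<m$ divide $[0,n]$ into at most $J=2^{2^m}$ atoms. The variable $H^{[m]}$ depends only on whether each atom contains zero, one or at least two marks.

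In both the Poisson model and the model with $n$ stations, all atoms of length at least $n^{1/4}$ contain at least two marks with probability $1-o(1)$. The union $U$ of the other atoms has length at most $Jn^{1/4}$. The total variation distance between the binomial law $(n,p)$ and the Poisson law of mean $np$ is at most $np^2$ (Le Cam, 1960). So the two models can be coupled to agree on $U$, except with probability at most $J^2n^{-1/2}$.

These estimates are uniform over protocols, and $H^{[m]}\le m+3$. Theorem 1 and (3) give
$$(1+3/m)\liminf_{n\to\infty}L_n\ge L.$$
Let $m\to\infty$.

*Upper bound.* Choose a window length $c$ and a tree whose Poisson cost is below $L+\varepsilon$. Replace all cuts from depth $k$ on by halving. By Lemma 2, the added cost is at most a constant times the probability of reaching depth $k$. For large $k$ the cost is therefore still below $L+\varepsilon$. A window containing $j$ marks is now resolved at average cost at most $k+(j+4)/3$.

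For $n$ stations, divide $[0,n]$ into $M=\lceil n/c\rceil$ equal windows and rescale the tree accordingly. The first nonempty window has index $i$ and contains $j$ marks with probability
$$\binom nj M^{-j}(1-i/M)^{n-j}\ \longrightarrow\ e^{-ic}\frac{c^j}{j!}.$$
Its index exceeds $i$ with probability at most $e^{-in/M}$. It contains $j$ marks with probability at most
$$\frac{c^j}{j!}\,\frac M{n-j+1}\le\frac Mn\,\frac{c^j}{(j-1)!}.$$
By dominated convergence, the average cost tends to the Poisson cost. Hence $\limsup L_n\le L+\varepsilon$. ∎

**Corollary 1.** *Suppose that the $n$ stations know $n$ and hold i.i.d. values with a known continuous distribution. Over all protocols, the least average time until the station with the smallest value transmits alone tends to $L$.*

*Proof.* This time is at least the time of the first success, which gives the lower bound. For the upper bound, turn the values into uniform marks by means of their distribution function. A splitting algorithm always elects the smallest mark. ∎

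**Remark 1.** Theorem 2 also holds if the stations have distinct identifiers from a set of size $N$, with $N/n^2\to\infty$, and the average cost is taken for the worst assignment. Indeed, independent uniform identifiers are distinct with probability $1-o(1)$, they can be included in the marks, and $H^{[m]}$ is bounded.

## 4 Tail of the Cost Distribution

Let $\varepsilon_n(k)$ be the infimum of $\mathbb P(H>k)$ over all protocols for $n$ stations that know $n$. For this criterion and odd $n$, splitting algorithms do not attain the optimal exponent.

**Theorem 3.** *Let $k\ge1$. If $n\ge2$ is even, then*
$$2^{-k}\le\varepsilon_n(k)\le n\,2^{-k}.$$
*If $n=2j+1\ge3$ is odd, then*
$$2^{-k\frac{n+1}{n-1}}\le\varepsilon_n(k)\le2^{j+1}j^n\,2^{-k\frac{n+1}{n-1}}.$$
*For every $n\ge2$, every splitting algorithm on $[0,n]$ has $\mathbb P(H>k)\ge2^{-n-k}$.*

*Proof.* Rescale the marks to $[0,1]$. For even $n$ the set of marks is doubled, and Lemma 1 gives the lower bound. Halving fails for $k$ slots only if the two smallest marks are within $2^{-k}$ of each other. This has probability at most $n2^{-k}$.

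Let $n=2j+1$. Divide the stations into two groups of size $j$ and one extra station. Define $p_v$ for one group as in the proof of Lemma 1. Let $Z_v$ be the union of the sets that are silent along the history $v$. Then $p_v\le(1-|Z_v|)^j$, so the extra mark avoids $Z_v$ with probability at least $p_v^{1/j}$. If it does, and both groups produce $v$, there is no success. By convexity,
$$\mathbb P(H>k)\ge\sum_{|v|=k}p_v^{2+1/j}\ge2^{-k(1+1/j)},$$
and $1+1/j=(n+1)/(n-1)$.

For the upper bound, let $s=\lfloor(k-1)/j\rfloor\ge k/j-1$ and run $j$ phases. In each phase, the active stations perform $s$ slots of halving, starting from $[0,1]$. Those in the final dyadic interval then retire. A phase without a success retires at least two stations, or all the remaining ones. So at most one station is active after $j$ phases, and all active stations transmit in one last slot. This protocol fails only if all $n$ marks lie in at most $j$ dyadic intervals of length $2^{-s}$. That event has probability at most
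$$2^{sj}(j2^{-s})^n=j^n2^{-s(j+1)},$$
which gives the stated bound.

Finally, the intervals at depth $k$ of a splitting algorithm divide $[0,1/2]$ into at most $2^k$ parts. Two given marks fall in the same part with probability at least $2^{-k}/4$. All other marks exceed $1/2$ with probability $2^{2-n}$. If both events occur, then $H>k$. ∎

## 5 Appendix

We prove Lemma 4. Put
$$x_1=x+\delta y,\qquad y_1=(1-\delta)y,\qquad e_1(t)=\frac{e^t-1}t,\qquad e_2(t)=\frac{2\phi(t)}{t^2},$$
with $e_1(0)=e_2(0)=1$. Then $x_1+y_1=\kappa$, $I=x_1-y_1$ and
$$S=y_1\big(x\,e_1(y)+\delta y\,e_2(y)\big).$$
For every real $h$,
$$2h(I+h)\ge-I^2/2=2x_1y_1-\kappa^2/2.\tag{13}$$

**Case 1: $x+d>c_0$.** Let $\xi=x/\kappa$. By convexity, $e^{x/2}\le1+x/c_0\le1+\xi$. Hence $1-\delta\le e^{x/2}/2\le(1+\xi)/2$, and so $y_1\le\kappa/2\le x_1$. By (13),
$$\Phi\ge\psi(\kappa)-x_1y_1\big((2-\delta)M-2\big),\qquad M=e_2(y)+\frac x{x_1}\big(e_1(y)-e_2(y)\big).$$
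Let $b=e_2(\kappa)-1=2\psi(\kappa)/\kappa^2$, so that $0<b<0.68$. Since $x/x_1\le2\xi$,
$$M\le\sum_{j\ge0}\frac{2\kappa^j}{(j+2)!}(1-\xi)^j(1+j\xi)\le1+(1-\xi^2)b.$$
Also $2-\delta\le(3+\xi)/2$. So $(2-\delta)M-2\le b$ follows from
$$b(1+\xi-3\xi^2-\xi^3)\le1-\xi.$$
This inequality is linear in $b$ and holds for $b=0$. For $b=0.68$, use $\xi^3\ge\xi/3-2/27$. The right side minus the left side is then at least $0.269-1.454\,\xi+2.04\,\xi^2$, which has negative discriminant. Therefore
$$\Phi\ge\psi(\kappa)-\kappa^2b/4=\psi(\kappa)/2.$$

**Case 2: $x+d\le c_0$ and $I\le0$.** Here $\delta\le1/2$ and $y\ge y_1\ge\kappa/2$. Let $\eta=(c_0-\kappa)/2$. It suffices to treat the value of $h$ that minimizes $\Phi$, namely $h=\min(\delta\eta,-I/2)\ge0$. If $\delta=0$, then $\Phi=\Psi(x)$. Assume $\delta>0$, and put
$$z=x_1+h,\qquad w=y_1-h,$$
so that $z\le\kappa/2\le w$. We show that $\Phi\ge\Psi(z)$.

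By (a), $\hat\theta(w)\le(1-\delta)^2\hat\theta(y)$. It is thus enough to prove
$$2zw\,e_1(w)+2h(I+h)\ge(2-\delta)S+e^\kappa\big(\theta(z)-\theta(x)\big).\tag{14}$$
We have $zw=x_1y_1-h(I+h)$, $-(I+h)\ge h$ and $e_1(w)\ge1+w/2$. So the left side of (14) is at least $2x_1y_1e_1(w)+h^2w$.

On $[0,\log2]$, we have $e_2(t/2)\le e^{t/5}$, and $te^{-4t/5}$ is increasing. Hence, for $t\le\kappa/2$,
$$2e^{\kappa-t}\phi(t/2)\le rt,\qquad r=\frac\kappa8e^{3\kappa/5}.$$
By (b),
$$e^\kappa\big(\theta(z)-\theta(x)\big)\le r\Big(\delta y\big(x_1-\tfrac{\delta y}2\big)+hx_1+\tfrac{h^2}2\Big).$$
Since $x_1\le y_1$,
$$y\big(x_1-\tfrac{\delta y}2\big)\le x_1y_1+\tfrac12\delta y(x_1-\delta y)\le\tfrac98x_1y_1.$$
Moreover $hx_1\le2\delta\eta x_1y_1/\kappa$, $r/2\le w$ and $e_1(w)\ge e^{\kappa/4}$. After division by $2x_1y_1$, inequality (14) therefore follows from
$$(1-\delta\rho)\,e_1(w)\ge\Big(1-\frac\delta2\Big)e_1(y)\Big(1-\frac{\delta y}{x_1}\lambda(y)\Big),\tag{15}$$
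where
$$\rho=\frac{e^{7\kappa/20}}{16}\Big(c_0+\frac\kappa8\Big),\qquad\lambda(t)=1-\frac{e_2(t)}{e_1(t)}=\coth\frac t2-\frac2t.$$

The function $\rho$ is convex in $\kappa$. Its values at $0$ and $c_0$ give $\rho\le0.087+0.052\,\kappa<0.16$. The standard bounds $t/6-t^3/360\le\lambda(t)\le t/6$ give $\lambda(y)\ge0.16\,y$. Also $(\log e_1)'=(1+\lambda)/2$. It follows that
$$\log\frac{1-\delta\rho}{1-\delta/2}\ge\delta\Big(\frac12-\rho\Big)+0.11\,\delta^2,$$
$$\log\frac{e_1(y)}{e_1(w)}\le\delta(y+\eta)\Big(\frac12+\frac y{12}\Big)-\frac{\delta^2y^2}{24}.$$
Taking logarithms in (15), it remains to check that
$$\frac12-\rho+\delta\Big(0.11+\frac{y^2}{24}\Big)+0.16\,\frac{y^2}{x_1}\ge(y+\eta)\Big(\frac12+\frac y{12}\Big).\tag{16}$$

We have $0.11+y^2/24\ge0.135\,y$. The tangent to $t\mapsto1/t$ at $\kappa/2$, together with $y\ge\kappa/2\ge x_1$, gives
$$\frac{y^2}{x_1}\ge\frac{2y^2}\kappa+\Big(\frac\kappa2-x_1\Big).$$
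Since $\delta y+(\kappa/2-x_1)=y-\kappa/2$, the left side of (16) is at least
$$\tfrac12-\rho+0.135\,(y-\kappa/2)+0.32\,y^2/\kappa.$$
Substitute $\eta=\log2-\kappa/2$. The left side of (16) minus the right side is then at least
$$\Big(\frac{0.32}\kappa-\frac1{12}\Big)y^2-\Big(0.423-\frac\kappa{24}\Big)y+0.066+0.13\,\kappa.$$
The minimum of this quadratic in $y$ is
$$0.066+0.13\,\kappa-\kappa\,\frac{(0.423-\kappa/24)^2}{1.28-\kappa/3}.$$
The inequality $(0.423-\kappa/24)^2\le0.17\,(1.28-\kappa/3)$ holds at $0$ and at $c_0$, hence on $[0,c_0]$ by convexity. So the minimum is at least $0.066-0.04\,c_0>0$, and (16) holds.

**Case 3: $x+d\le c_0$ and $I>0$.** Again $\delta\le1/2$. By (8) and (13), $\Phi$ is at least
$$\Phi^*=\frac12\int_0^\kappa e^{\kappa-t}\ell(t)^2dt+\delta S+e^\kappa\theta(x)+(1-\delta)^2\hat\theta(y).$$
We claim that $\Phi^*$ is nondecreasing in $\delta\le1/2$ as long as $I\ge0$. In this range $\ell$ is nonnegative and nondecreasing in $\delta$, and $x\ge(1-2\delta)y$. Therefore
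$$\frac{\partial(\delta S)}{\partial\delta}=(1-2\delta)x(e^y-1)+(4\delta-6\delta^2)\phi(y)\ge(1-2\delta^2)\phi(y)\ge2(1-\delta)\hat\theta(y),$$
where the last step uses (c). This proves the claim.

We may thus decrease $d$ until $I=0$ or $\delta=0$. If $I=0$, then $\Phi^*$ is the value of $\Phi$ for $h=0$, and Case 2 applies. If $\delta=0$ and $x\ge y$, then
$$\Phi^*=\psi(\kappa)-2x\phi(y)+e^\kappa\theta(x)+\hat\theta(y).$$
The function $\theta$ is Lipschitz by (a) and (b). By (b) and (c), almost everywhere,
$$\hat\theta'(y)\le\psi(y)/2+2\phi(y/2)\le\phi(y).$$
With $\kappa$ fixed, the derivative of $\Phi^*$ in $x$ is therefore at least $2x(e^y-1)-3\phi(y)$. This is nonnegative, because $x\ge y$ and $y(e^y-1)\ge2\phi(y)$. So $\Phi^*$ is at least its value at $x=y$, which is $\Psi(\kappa/2)$. The three cases together prove Lemma 4. ∎
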